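# Minimax limits of orthogonal machine learning for heterogeneous causal mediation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional natural indirect effect (CNIE) describes how the effect of a treatment through a mediator varies with baseline characteristics. Weighted orthogonal learners estimate it with an error bounded by an oracle rate plus products of nuisance errors. We determine how far such bounds can be improved when the nuisance estimates are black boxes, known only through their $L^2$ or $L^4$ errors. We assume a bounded outcome, strong treatment and mediator overlap, an atomless covariate law, and a CNIE close to a spline-type sieve. Two learners suffice: a nonorthogonal learner weighted by the mediator density ratio, and a new calibrated orthogonal learner. Up to constant factors and the additive oracle rate, one of the two is minimax over any given set of error levels. In the same sense, the worst-case risk of an arbitrary learner is matched, at all error levels at once, by a rule that switches between the two according to their distance. The resulting rate removes several products from the existing bound. It also shows that there are exactly two maximal patterns of multiple robustness, and that second-order insensitivity to all nuisance functions rules out minimax optimality at some error levels. For piecewise polynomial sieves, we also find the optimal nuisance term in the uniform norm.

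*Keywords:* Causal mediation, complete class, conditional natural indirect effect, multiple robustness, structure-agnostic lower bound, weighted orthogonal learning

## 1 Introduction

### 1.1 Background and related literature

Mediation analysis asks how much of the effect of a treatment passes through an intermediate variable (Imai et al., 2010; Tchetgen Tchetgen and Shpitser, 2012). The conditional natural indirect effect (CNIE) answers this question for each covariate value. Extending Morzywolek et al. (2023), Tong et al. (2026) proposed a class of weighted orthogonal learners for the CNIE. For an unpenalized, regular sieve of dimension $K$ and approximation error $c_K$, their Theorem 3 bounds the $L^2$ error by the order of

$$
\sqrt{K/n}+c_K+d_4(\mu)\{d_4(f_0)+d_4(f_1)\}+d_4(\pi)\{d_4(\pi)+d_4(\mu)+d_4(f_0)+d_4(f_1)\}+\sqrt K d_4(\pi)^2. \tag{1}
$$

Here $d_4$ denotes the $L^4$ estimation error of the propensity score $\pi$, the mediator densities $f_0,f_1$, or the outcome regression $\mu$. They also give versions for $L^2$ nuisance errors and for the uniform norm. They give no lower bound, so it is unclear which products in (1) are intrinsic and whether an orthogonal learner is always the right choice.

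The structure-agnostic framework of Balakrishnan et al. (2023) makes these questions precise. In that framework, first-order debiasing is optimal for many average effects (Jin and Syrgkanis, 2025) and for the partially linear model with a binary treatment (Jin et al., 2025). Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the framework by separating approximation and stochastic errors. Under nuisance smoothness, Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates for conditional total effects. None of these works treats the CNIE.

The closest robustness results concern averages. The estimator of Fulcher et al. (2020) for the population intervention indirect effect is consistent if either the mediator density, or both $\pi$ and $\mu$, are correct; see also Guo et al. (2023). The behavior of the treated weight in Section 3 is the conditional counterpart of that property. Qi and Zhang (2026) give quadruply robust estimators of average natural effects.

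We borrow several ideas. Ratio weighting is due to Hong (2010). The X-learner of Künzel et al. (2019) exploits the better of two arm-specific regressions. Han and Wang (2013) and van der Laan et al. (2024) gain robustness by calibration. Our mixtures over fine partitions follow Robins and Ritov (1997). The comparison of two models and the switching rule are in the spirit of Cai and Low (2005) and Lepski (1990).

### 1.2 Our contributions

We make three contributions, all under the boundedness and sieve conditions of Section 2. Optimality refers to the worst case over nuisance estimates, up to constants and the additive oracle rate.

First, we find the optimal replacement for the nuisance terms in (1). It is

$$
d_4(\mu)\{d_4(f_0)+d_4(f_1)\}+d_4(\pi)\min\{d_4(f_0),\ d_4(f_1)+d_4(\mu)\}. \tag{2}
$$

A calibrated orthogonal learner attains (2) without knowing any of the errors. No single weight function in the class of Tong et al. (2026) does so.

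Second, we include the error of the density ratio $r=f_0/f_1$, which can be much smaller than the error of either density. We find the minimax rate over *every set* of levels for the five errors. The rate is always attained by the calibrated learner or by a nonorthogonal ratio weighted learner. An analogous result holds in the uniform norm for piecewise polynomial sieves.

Third, we prove a complete class theorem: rules that switch between these two learners match every other learner at all error levels simultaneously. The same lower bound identifies all attainable patterns of multiple robustness and quantifies the cost of orthogonality.

Section 2 states the problem, Section 3 constructs the calibrated learner, and Section 4 presents the least favorable examples. Section 5 contains the main theorems, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows the references.

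## 2 Notation, assumptions, and the minimax problem

We observe $n\ge2$ independent copies of $O=(X,A,M,Y)$, with covariates $X\in\mathcal X\subseteq\mathbb R^p$, treatment $A\in\{0,1\}$, mediator $M\in\mathcal M$, and outcome $Y\in[0,1]$. The covariate law $P_X$ is fixed and has no atoms. Mediator densities are taken with respect to a probability measure $\lambda$ that admits a function $s:\mathcal M\to\{-1,1\}$ with $\int s\,d\lambda=0$. This covers binary, categorical, and continuous mediators.

Let $\pi(x)=\Pr(A=1\mid X=x)$, let $f_a(m\mid x)$ be the mediator density in arm $a$, and let $\mu(m,x)=\mathbb E(Y\mid A=1,M=m,X=x)$. Put $r=f_0/f_1$ and $\eta_{1a}=\int\mu f_a\,d\lambda$. Under sequential ignorability (Imai et al., 2010), the CNIE $\mathbb E\{Y(1,M(1))-Y(1,M(0))\mid X=x\}$ equals

$$
g(x)=\eta_{11}(x)-\eta_{10}(x)\in[-1,1].
$$

The estimates $\widehat\Gamma=(\hat\pi,\hat f_0,\hat f_1,\hat\mu)$ come from an independent sample and are held fixed. We write $\hat r=\hat f_0/\hat f_1$ and $\hat\eta_{1a}=\int\hat\mu\hat f_a\,d\lambda$. Fix $\epsilon\in(0,1/4]$.

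**Assumption 1** (*Boundedness*). The functions $\pi,\hat\pi$ take values in $[\epsilon,1-\epsilon]$. The functions $f_a,\hat f_a$ are conditional densities with values in $[\epsilon,1/\epsilon]$. The function $\hat\mu$ takes values in $[0,1]$.

**Assumption 2** (*Sieve*). The space $\mathcal G_n$ has an $L^2(P_X)$-orthonormal basis $b=(b_1,\ldots,b_K)^\top$, and:

(a) $\xi_K^2:=\sup_x\|b(x)\|_2^2\le K/\epsilon$ and $64K\log n\le\epsilon^2n$;

(b) $\mathcal G_n$ contains the constants and $J\ge\epsilon K$ disjointly supported functions $\varphi_j:\mathcal X\to[0,1]$ with $\epsilon/K\le\int\varphi_j^2\,dP_X\le\int\varphi_j\,dP_X\le1/(\epsilon K)$.

Suppose $X$ has a density on a cube that is bounded above and away from zero. Then splines and piecewise polynomials on regular grids satisfy Assumption 2 for small enough $\epsilon$, subject to the growth condition on $K$.

### 2.1 Some technical notation

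Let $\|\cdot\|_q$ be the norm of $L^q(\lambda\otimes P_X)$, and put $d_q(h)=\|\hat h-h\|_q$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\epsilon$. Until Section 5.3, fix $q\in\{2,4\}$.

An *error profile* is a vector $\delta=(\delta_\pi,\delta_0,\delta_1,\delta_r,\delta_\mu)\in[0,L]^5$, where $L=\epsilon^{-2}$. Given $c_K\ge0$, let $\mathcal P(\widehat\Gamma,\delta)$ consist of the laws that satisfy Assumption 1, have $\inf_{h\in\mathcal G_n}\|g-h\|_2\le c_K$, and obey

$$
d_q(\pi)\le\delta_\pi,\quad d_q(f_0)\le\delta_0,\quad d_q(f_1)\le\delta_1,\quad d_q(r)\le\delta_r,\quad d_q(\mu)\le\delta_\mu.
$$

A coordinate equal to $L$ imposes no restriction. A *learner* $\hat g$ is any estimator based on the data and $\widehat\Gamma$. It may also use $P_X$, $\mathcal G_n$, and $c_K$. Its risk at $\delta$ is

$$
\mathcal R(\hat g,\delta)=\sup_{\widehat\Gamma}\ \sup_{P\in\mathcal P(\widehat\Gamma,\delta)}\big(\mathbb E_P\|\hat g-g\|_2^2\big)^{1/2},
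$$

where $\widehat\Gamma$ ranges over estimates satisfying Assumption 1. The *oracle rate* is $\tau_n=\sqrt{K/n}+c_K$.

To treat both values of $q$ together, put $x\odot y=xy$ if $q=4$, and $x\odot y=\min(x,y,\sqrt Kxy)$ if $q=2$. This operation is nondecreasing and subadditive in each argument. With $\wedge$ and $\vee$ denoting minimum and maximum, define

$$
\rho(\delta)=\delta_r\wedge(\delta_0+\delta_1),\qquad
\sigma(\delta)=\delta_0\wedge\{\delta_1+(\delta_r\wedge\delta_\mu)\},\qquad
B(\delta)=\delta_\mu\odot\rho(\delta)+\delta_\pi\odot\sigma(\delta).
$$

The quantities $\rho$ and $B$ will bound the biases of our two learners.

### 2.2 A simple nonorthogonal learner: ratio weighting

Split the data into four folds of size $n'=\lfloor n/4\rfloor$. For a fold with empirical mean $\mathbb P_{n'}$, an arm $a$, and a variable $V$, let $\mathsf{LS}_a(V)$ be the function

$$
x\mapsto b(x)^\top\big[\mathbb P_{n'}\{\mathbb I(A=a)b(X)b(X)^\top\}\big]^{-1}\mathbb P_{n'}\{b(X)V\},
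$$

truncated to $[-1,1]$. Set it to zero if the matrix is singular. It does not depend on the choice of basis, so it can be computed without knowing $P_X$.

Since $g(X)=\mathbb E\{(1-r)Y\mid A=1,X\}$, we define the *ratio weighted learner* on the first fold by

$$
\hat g^{\rm RW}=\mathsf{LS}_1\{A(1-\hat r)Y\}.
$$

It is sensitive to the error in $\hat r$ at first order, but it uses no other nuisance estimate.

## 3 Introducing a calibrated orthogonal learner

Define the transformed outcome $U=A\{Y-\hat r(Y-\hat\mu)\}+(1-A)\hat\mu$ and its regressions $\nu_a(x)=\mathbb E(U\mid A=a,X=x)$. Thus $\nu_1=\int\{\mu-\hat r(\mu-\hat\mu)\}f_1\,d\lambda$ and $\nu_0=\int\hat\mu f_0\,d\lambda$. Using $rf_1=f_0$, we obtain

$$
\nu_1-\nu_0=g+\Delta,\qquad \Delta=\int(\hat r-r)(\hat\mu-\mu)f_1\,d\lambda. \tag{3}
$$

The function $\hat\eta_{1a}$ estimates $\nu_a$, with error $e_a=\nu_a-\hat\eta_{1a}$ given by

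$$
e_0=\int\hat\mu(f_0-\hat f_0)\,d\lambda,\qquad
e_1=\int\{(1-\hat r)(\mu-\hat\mu)f_1+\hat\mu(f_1-\hat f_1)\}\,d\lambda. \tag{4}
$$

In this notation, the unpenalized learner of Tong et al. (2026) with weight function $\omega$ is the sieve element $h$ for which $b(X)\{\hat\phi_n-\hat\phi_dh(X)\}$ has empirical mean zero, where

$$
\hat\phi_d=\omega(\hat\pi)+\omega'(\hat\pi)(A-\hat\pi),\qquad
\hat\phi_n=\hat\phi_d(\hat\eta_{11}-\hat\eta_{10})+\omega(\hat\pi)\Big\{\frac{A(U-\hat\eta_{11})}{\hat\pi}-\frac{(1-A)(U-\hat\eta_{10})}{1-\hat\pi}\Big\}.
$$

**Proposition 1.** *Let $\omega$ be differentiable, and put $\gamma_1(t)=\omega(t)/t-\omega'(t)$ and $\gamma_0(t)=\omega(t)/(1-t)+\omega'(t)$. Under Assumption 1,*

$$
\mathbb E(\hat\phi_n-\hat\phi_dg\mid X)=\mathbb E(\hat\phi_d\mid X)\Delta+(\pi-\hat\pi)\{\gamma_0(\hat\pi)e_0+\gamma_1(\hat\pi)e_1\}.
$$

*Suppose also that $\omega(1/2)>0$ and the sieve consists of the constants. Then the learner is inconsistent for some law and estimates with $g=0$, $\hat\mu=\mu$, and one of $\hat f_0,\hat f_1$ exact.*

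The treated weight $\omega(t)=t$ removes $e_1$, and the control weight $\omega(t)=1-t$ removes $e_0$. No positive weight removes both, because $\gamma_0+\gamma_1=\omega/\{t(1-t)\}$. The better weight depends on which error is smaller.

The data can make this choice. By (3), both $\hat\eta_{10}$ and $\hat\eta_{11}-g$ approximate $\nu_0$, and the control units reveal which is closer. Algorithm 1 interpolates between these two candidates on strata where their difference has roughly constant size. The stratification makes the interpolation stable in $L^4$ as well as in $L^2$.

**Algorithm 1** (*Calibrated orthogonal learning*).

1. On fold 1, compute the control weighted learner $\tilde g=\mathsf{LS}_0\{(A-\hat\pi)(U-\hat\eta_{11})/\hat\pi\}$.
2. Put $D=\hat\eta_{11}-\tilde g-\hat\eta_{10}$ and $\mathcal X_j=\{x:2^{-j}<|D(x)|\le2^{1-j}\}$ for $j\ge0$. Let $\hat t_j$ be the average of $(U-\hat\eta_{10})/D$ over the controls of fold 2 with $X\in\mathcal X_j$, or zero if there are none. Set $\hat\nu=\hat\eta_{10}+D\sum_j\hat t_j\mathbb I_{\mathcal X_j}$.
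3. On fold 3, return $\hat g^{\rm CO}=\mathsf{LS}_1\{(A-\hat\pi)(U-\hat\nu)/(1-\hat\pi)\}$.

## 4 Three least favorable examples

Each example consists of two laws $P^+,P^-$ with a common CNIE $g$, whose average $\bar P=(P^++P^-)/2$ has a different CNIE $\bar g$. A law that alternates at random between $P^+$ and $P^-$ on a very fine partition of $\mathcal X$ still has CNIE $g$, but its data look like data from $\bar P$.

For functions $\alpha,\theta_0,\theta_1,\beta$ of $x$, let $[\alpha,\theta_0,\theta_1,\beta]$ denote the law with

$$
\pi=(1+\alpha)/2,\qquad f_a=1+\theta_as,\qquad\mu=1/2+\beta s.
$$

The outcome is binary under treatment and zero under control. The CNIE of this law is $\beta(\theta_1-\theta_0)$. The nuisance functions of $\bar P$ are found by averaging $(1-\pi)f_0$, $\pi f_1$, and $\pi f_1\mu$ and using $s^2=1$. In every example $\bar\pi=1/2$.

Take $\varphi\in\mathcal G_n$ with $0\le\varphi\le1$ and constants $u_0,v_0\in[0,1/8]$. Put $u=u_0\sqrt\varphi$ and $v=v_0\sqrt\varphi$. All the laws and estimates below satisfy Assumption 1. Their CNIEs lie in $\mathcal G_n$, because $uv=u_0v_0\varphi$. The stated error bounds are pointwise, and errors not mentioned are zero.

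**Example 1** (*Outcome regression and density ratio*). For $a=0$ let $P^\pm=[0,\mp u,0,\pm v]$, and for $a=1$ let $P^\pm=[0,0,\pm u,\pm v]$. Then $g=uv$. The average law has $\bar f_0=\bar f_1=1$ and $\bar\mu=1/2+auv$, so $\bar g=0$.

Let $\widehat\Gamma$ be the nuisance functions of $\bar P$. At $P^\pm$, the errors in $f_a$ and $r$ are at most $2u$, and the error in $\mu$ is at most $2v$.

**Example 2** (*Propensity score and compensating pathways*). For a function $0\le z\le u$, let

$$
P^\pm=\Big[\mp v,\ -\frac{1\pm z}{4},\ 0,\ \frac1{4(1\pm z)}\Big].
$$

The two pathways fluctuate in opposite directions, and $g=1/16$. The average law has

$$
\bar f_1=1,\qquad \bar f_0=1-\frac{1+zv}{4}s,\qquad\bar\mu=\frac12+\frac{1+zv}{4(1-z^2)}s,\qquad 16\bar g=\frac{(1+zv)^2}{1-z^2}.
$$

The last expression is continuous and strictly increasing in $z$. It equals $1$ at $z=0$ and is at least $1+uv$ at $z=u$. Choose $z(x)$ to make it equal to $1+uv$, so that $\bar g-g=uv/16$.

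Let $\widehat\Gamma$ be the nuisance functions of $\bar P$. At $P^\pm$, the error in $\pi$ is $v/2$. The errors in $f_0$, $r$, and $\mu$ are at most $z(1+v)/\{4(1-z^2)\}\le u$.

**Example 3** (*Confounding or mediation*). Let $P^\pm=[\pm v,\pm u,\pm u,1/4]$, so that $r=1$ and $g=0$. The average law has $\bar f_1=1+uvs$, $\bar f_0=1-uvs$, and the same $\mu$. Hence $\bar g=uv/2$.

Fix an arm $a$, and take $\hat\pi=1/2$, $\hat\mu=\mu$, and $\hat f_0=\hat f_1=\bar f_{1-a}$. At $P^\pm$, the error in $\pi$ is $v/2$ and the errors in $f_0,f_1$ are at most $2u$. At $\bar P$, the errors in $f_a$ and $r$ are at most $3uv$.

Example 3 explains why two learners are needed. The mediator appears to differ between the arms although $\hat r=1$. If $\hat r$ is wrong, this difference is mediation and calls for a correction. If $\hat r$ is right, it is residual confounding by $X$, and a correction creates bias.

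## 5 Minimax theory

### 5.1 $L^2$ risk

We first bound the errors of the two learners. Neither learner uses the profile $\delta$.

**Theorem 1.** *Suppose Assumptions 1 and 2(a) hold and $P\in\mathcal P(\widehat\Gamma,\delta)$. There is a random variable $W\ge0$ with $\mathbb EW^2\lesssim\tau_n^2$ such that*

$$
\|\hat g^{\rm RW}-g\|_2\le C\rho(\delta)+W,\qquad\|\hat g^{\rm CO}-g\|_2\le CB(\delta)+W.
$$

The lower bound compares two profiles. Roughly, no learner can do much better than both the calibrated bound at one profile and the ratio bound at another.

**Theorem 2.** *Under Assumptions 1–2, every learner $\hat g$ and all profiles $\delta,\delta'$ satisfy*

$$
\mathcal R(\hat g,\delta)+\mathcal R(\hat g,\delta')\gtrsim B(\delta)\wedge\rho(\delta'), \tag{5}
$$

$$
\mathcal R(\hat g,\delta)\gtrsim\tau_n\wedge\{\delta_\mu+\rho(\delta)\}. \tag{6}
$$

A set $\mathcal D$ of profiles can express known error rates, a bound on a product of errors, or a union of robustness models. Define

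$$
\Psi(\mathcal D)=\min\Big\{\sup_{\delta\in\mathcal D}\rho(\delta),\ \sup_{\delta\in\mathcal D}B(\delta)\Big\}.
$$

**Theorem 3.** *Under Assumptions 1–2, every nonempty $\mathcal D\subseteq[0,L]^5$ satisfies*

$$
\Psi(\mathcal D)\lesssim\inf_{\hat g}\sup_{\delta\in\mathcal D}\mathcal R(\hat g,\delta)\lesssim\tau_n+\Psi(\mathcal D).
$$

*The upper bound is attained by $\hat g^{\rm RW}$ or by $\hat g^{\rm CO}$. If $\sup_{\mathcal D}\{\delta_\mu+\rho(\delta)\}\ge\tau_n$, the minimax risk has exact order $\tau_n+\Psi(\mathcal D)$.*

The last condition only excludes the case in which both $\mu$ and $r$ are already known more accurately than the oracle rate.

For a single profile with $\delta_r=L$, we have $B\lesssim\rho$, and hence

$$
\Psi\asymp\delta_\mu\odot(\delta_0+\delta_1)+\delta_\pi\odot\{\delta_0\wedge(\delta_1+\delta_\mu)\}.
$$

For $q=4$ this is (2). If also $\delta_0=\delta_1=\delta_f$, it becomes $\delta_f(\delta_\pi+\delta_\mu)$. Both squared propensity terms in (1) then disappear, as does $d_4(\pi)d_4(\mu)$, and the remaining terms are unavoidable. For instance, let $K$ be fixed, $c_K=0$, $\delta_\pi=\delta_\mu=n^{-1/8}$, and $\delta_f=n^{-3/8}$. Then (1) gives $n^{-1/4}$, while the minimax rate is $n^{-1/2}$.

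### 5.2 A complete class and the limits of robustness

Theorem 3 concerns the largest risk over a set. We now treat the whole function $\delta\mapsto\mathcal R(\hat g,\delta)$. Let $\hat d$ be the root mean square of $\hat g^{\rm RW}-\hat g^{\rm CO}$ over fold 4. For a Borel set $\Lambda\subseteq[0,\infty)$, define the *switching learner*

$$
\hat g^\Lambda=\hat g^{\rm RW}\,\mathbb I(\hat d\in\Lambda)+\hat g^{\rm CO}\,\mathbb I(\hat d\notin\Lambda).
$$

**Theorem 4.** *Under Assumptions 1–2, for every learner $\hat g$ there is a nonrandom set $\Lambda$ such that*

$$
\mathcal R(\hat g^\Lambda,\delta)\le C\{\mathcal R(\hat g,\delta)+\tau_n\}\qquad\text{for all }\delta\in[0,L]^5.
$$

*The constant $C$ depends only on $\epsilon$.*

Thus further weighting, targeting, or higher-order correction cannot give a guarantee of better order in these five errors, apart from the oracle term.

For $S\subseteq\{\pi,f_0,f_1,r,\mu\}$, let $\delta^S$ equal zero on $S$ and $L$ elsewhere. Call a sequence of learners *robust on $S$* if $\mathcal R(\hat g,\delta^S)\to0$. This means uniform consistency when the estimates in $S$ are exact and the others are arbitrary. Define two families of sets:

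- $\mathcal S_{\rm RW}$ consists of the sets containing $\{r\}$ or $\{f_0,f_1\}$.
- $\mathcal S_{\rm CO}$ consists of the sets containing $\{\mu,\pi\}$, $\{\mu,f_0\}$, $\{\mu,f_1\}$, $\{r,\pi\}$, or any two of $f_0,f_1,r$.

**Corollary 1.** *Suppose Assumptions 1–2 hold and $\tau_n\to0$. Then $\hat g^{\rm RW}$ is robust on every set in $\mathcal S_{\rm RW}$, and $\hat g^{\rm CO}$ on every set in $\mathcal S_{\rm CO}$, both at rate $\tau_n$. For any sequence of learners, the family of sets on which it is robust is contained in $\mathcal S_{\rm RW}$ or in $\mathcal S_{\rm CO}$.*

Any two of $f_0,f_1,r$ determine the third. The calibrated learner is therefore robust under five models, whose union strictly contains the triply robust model of Tchetgen Tchetgen and Shpitser (2012). No further model of this type can be added.

The next corollary applies to any learner with a second-order error bound.

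**Corollary 2.** *Let $q=4$ and suppose Assumptions 1–2 hold. Suppose that $\mathcal R(\hat g,\delta)\le C_0(\tau_n+\|\delta\|_\infty^2)$ for all $\delta$. Then, for $0\le t\le1$ and $\delta=(t,t,t,0,0)$,*

$$
\mathcal R(\hat g,\delta)\ge ct^2-C_0(\tau_n+t^4),\qquad\text{whereas}\qquad\mathcal R(\hat g^{\rm RW},\delta)\lesssim\tau_n.
$$

For fixed $C_0$ and $\tau_n\ll t^2\ll1$, every such learner is therefore worse than the nonorthogonal learner by an unbounded factor.

### 5.3 Uniform risk

Let $\mathcal X=[0,1]^p$, and let $P_X$ have a density with values in $[\epsilon,1/\epsilon]$. Let $\mathcal G_n$ consist of the piecewise polynomials of a fixed degree on $J$ congruent cubes, so that $K\asymp J$. We now allow any $q\in[2,\infty]$, and constants may also depend on $p$ and the degree.

Define $\mathcal R_\infty$ like $\mathcal R$, using the uniform norm both in the loss and in the approximation condition. Put $\delta^K=L\wedge K^{1/q}\delta$, coordinatewise. Let $\Psi_\infty(\mathcal D)$ be $\Psi(\{\delta^K:\delta\in\mathcal D\})$, computed with $x\odot y=xy$.

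**Theorem 5.** *In this setting, suppose Assumption 1 holds and $K\log n\le c_0n$ for a sufficiently small constant $c_0$. Then every nonempty $\mathcal D\subseteq[0,L]^5$ satisfies*

$$
\Psi_\infty(\mathcal D)\lesssim\inf_{\hat g}\sup_{\delta\in\mathcal D}\mathcal R_\infty(\hat g,\delta)\lesssim\Psi_\infty(\mathcal D)+\sqrt{K\log n/n}+c_K.
$$

The uniform bound in Theorem 4 of Tong et al. (2026) multiplies products of $L^4$ errors by $\sqrt K$ and products of $L^2$ errors by $K$. Take $\delta_r=L$ and the other errors below $K^{-1/q}$. Theorem 5 then shows that these factors are unavoidable for the products retained in (2).

## 6 Concluding remarks

For the five nuisance errors considered here, Theorems 3 and 4 leave only constants and the oracle term open to improvement. The risk is a worst case over nuisance estimates, so a particular estimate, or known smoothness of the nuisance functions, may permit faster rates. We have not treated weak overlap or developed confidence bands for the calibrated learner. Whether a complete class of the same kind exists for the conditional natural direct effect remains open.

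# Supplementary Material

## S1 Summary

Section S2 gives four lemmas, and Section S3 proves the results of the main text. Throughout, $\Pi$ is the orthogonal projection of $L^2(P_X)$ onto $\mathcal G_n$. It satisfies

$$
\|\Pi h\|_2=\|\mathbb E\{b(X)h(X)\}\|_2\le\|h\|_2\wedge\xi_K\|h\|_1. \tag{S1}
$$

## S2 Some useful lemmas

**Lemma S1.** *Suppose Assumption 2(a) holds and $h_1,h_2$ are functions of $(m,x)$ bounded by $C$. Then $\|\Pi\int h_1h_2\,d\lambda\|_2\lesssim\|h_1\|_q\odot\|h_2\|_q$.*

*Proof.* Let $h=\int h_1h_2\,d\lambda$. The Jensen and Cauchy–Schwarz inequalities give

$$
\|h\|_2\le\|h_1\|_4\|h_2\|_4,\qquad\|h\|_2\le C(\|h_1\|_2\wedge\|h_2\|_2),\qquad\|h\|_1\le\|h_1\|_2\|h_2\|_2.
$$

Now apply (S1). ∎

**Lemma S2.** *Suppose Assumptions 1 and 2(a) hold and $\|g-\Pi g\|_2\le c_K$. Let $V$ be a fixed function of $O$ with $|V|\le C$ and $\mathbb E(V\mid X)=\Pr(A=a\mid X)g(X)+R(X)$. Then*

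$$
\|\mathsf{LS}_a(V)-g\|_2\le(2/\epsilon)\|\Pi R\|_2+W
$$

*for some $W\ge0$ with $\mathbb EW^2\lesssim\tau_n^2$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $\ell$, whose expected sum has least eigenvalue at least $m$. The probability that the sum has least eigenvalue below $m/2$ is at most $Ke^{-m/(8\ell)}$.

Let $\mathcal E$ be the event that the empirical Gram matrix has least eigenvalue at least $\epsilon/2$. Take $m=n'\epsilon$ and $\ell=K/\epsilon$. Assumption 2(a) implies $n'\ge n/8$ and gives $\Pr(\mathcal E^c)\le K/n$.

Put $H=\mathbb P_{n'}[b(X)\{V-\mathbb I(A=a)\Pi g(X)\}]$. On $\mathcal E$, the untruncated estimator is within $(2/\epsilon)\|H\|_2$ of $\Pi g$. Moreover,

$$
\|\mathbb EH\|_2\le\|\Pi R\|_2+c_K,\qquad\mathbb E\|H-\mathbb EH\|_2^2\le2\xi_K^2(C^2+1)/n'\lesssim K/n.
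$$

Truncation cannot increase the error, and the truncated estimator has error at most $2$. We may therefore take $W=(2/\epsilon)(\|H-\mathbb EH\|_2+c_K)+c_K+2\mathbb I(\mathcal E^c)$. ∎

**Lemma S3.** *Let $P^\pm$ have covariate law $P_X$ and a common CNIE $g$, and let their average $\bar P$ have CNIE $\bar g$. For measurable $F\subseteq\mathcal X$, let $P^F$ follow $P^+$ when $X\in F$ and $P^-$ otherwise. Suppose that every $P^F$ lies in $\mathcal P(\widehat\Gamma,\delta)$ and that $\bar P\in\mathcal P(\widehat\Gamma,\delta')$. Then every learner satisfies*

$$
\mathcal R(\hat g,\delta)+\mathcal R(\hat g,\delta')\ge\|g-\bar g\|_2/2.
$$

*The same holds for $\mathcal R_\infty$ with the uniform norm.*

*Proof.* Since $P_X$ has no atoms, we can partition $\mathcal X$ into $N$ cells of mass $1/N$. Include each cell in $F$ independently with probability $1/2$, and let $Q$ be the resulting mixture of the product laws $(P^F)^n$.

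The covariates have the same law under $Q$ and $\bar P^n$. Given covariates in distinct cells, the remaining variables also have the same law. The total variation distance is thus at most $n^2/N$.

Put $t=\|g-\bar g\|$ and $\mathcal A=\{\|\hat g-g\|\ge t/2\}$. On $\mathcal A^c$ we have $\|\hat g-\bar g\|\ge t/2$. Every $P^F$ has CNIE $g$, so the two risks sum to at least

$$
(t/2)\{Q(\mathcal A)+\bar P^n(\mathcal A^c)\}\ge(t/2)(1-n^2/N).
$$

Let $N\to\infty$. ∎

**Lemma S4.** *Under Assumption 2(b), for any $x,y\in[0,L]$ one can choose $\varphi,u_0,v_0$ in Section 4 so that $\|2u\|_q\le x$, $\|2v\|_q\le y$, and $\|uv\|_q=\|uv\|_2\gtrsim x\odot y$.*

*Proof.* For $q=4$, take $\varphi=1$ and $(u_0,v_0)=(x,y)/(8L)$.

For $q=2$, we may assume $m=x\vee y>0$. Put $k=J\wedge\lceil Km^2\rceil$, $h=k/K$, and $\varphi=\sum_{j\le k}\varphi_j$. Since $J\ge\epsilon K$ and $m\le L$, we have $h\asymp m^2\vee K^{-1}$. Also $\epsilon h\le\int\varphi^2dP_X\le\int\varphi\,dP_X\le h/\epsilon$.

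Take $(u_0,v_0)=c(x,y)/\sqrt h$. For small $c$, both amplitudes are at most $1/8$ and the two norm bounds hold. Finally,

$$
\|uv\|_2\gtrsim xy/\sqrt h\asymp xy/(m\vee K^{-1/2})=x\odot y.\qquad∎
$$

## S3 Proofs for all technical results

### S3.1 Proof of Proposition 1

Write $e=\pi-\hat\pi$, and evaluate $\omega,\omega'$ at $\hat\pi$. Then $\mathbb E(\hat\phi_d\mid X)=\omega+\omega'e$. By (3), $\hat\eta_{11}-\hat\eta_{10}-g=\Delta-e_1+e_0$. Hence

$$
\mathbb E(\hat\phi_n-\hat\phi_dg\mid X)=(\omega+\omega'e)(\Delta-e_1+e_0)+\omega\Big\{\Big(1+\frac e{\hat\pi}\Big)e_1-\Big(1-\frac e{1-\hat\pi}\Big)e_0\Big\}.
$$

Collecting terms gives the identity.

Since $\gamma_0(1/2)+\gamma_1(1/2)=4\omega(1/2)>0$, there is an arm $a$ with $\gamma_a(1/2)\ne0$. Take

$$
f_0=f_1=\hat f_{1-a}=1,\qquad\hat f_a=1-s/4,\qquad\hat\mu=\mu=1/2+s/4,\qquad\hat\pi=1/2.
$$

Let $\pi=1/2+e$ for a small constant $e\ne0$, so that $\mathbb E\hat\phi_d>0$. Then $g=\Delta=e_{1-a}=0$ and $e_a=1/16$. By the law of large numbers, the learner converges to $e\gamma_a(1/2)/(16\,\mathbb E\hat\phi_d)\ne0$. ∎

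### S3.2 Proof of Theorem 1

In this proof, $W$ denotes a nonnegative variable with $\mathbb EW^2\lesssim\tau_n^2$ that may change between lines.

**Step 1: The ratio weighted learner.** The identity $\hat f_0-f_0=\hat r(\hat f_1-f_1)+f_1(\hat r-r)$ gives $d_q(r)\lesssim d_q(f_0)+d_q(f_1)$ and $d_q(f_0)\lesssim d_q(f_1)+d_q(r)$. Therefore

$$
d_q(r)\lesssim\rho(\delta),\qquad d_q(f_0)\wedge\{d_q(f_1)+d_q(\mu)\}\lesssim\sigma(\delta). \tag{S2}
$$

We have $\mathbb E\{A(1-\hat r)Y\mid X\}=\pi g+\pi\int(r-\hat r)\mu f_1\,d\lambda$. Lemma S2 and (S2) give the bound for $\hat g^{\rm RW}$.

**Step 2: The two regressions in Algorithm 1.** The variable $U$ is bounded and $|D|\le2$. For controls, $|U-\hat\eta_{10}|\le1$. Thus $|\hat t_j|\le2^j$ and $|\hat\nu|\le3$. Put $w=(\pi-\hat\pi)/(1-\hat\pi)$. Holding $\hat\nu$ fixed, (3) gives

$$
\mathbb E\Big\{\frac{A-\hat\pi}{\hat\pi}(U-\hat\eta_{11})\,\Big|\,X\Big\}=(1-\pi)(g+\Delta)+\frac{\pi-\hat\pi}{\hat\pi}e_1,
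$$

$$
\mathbb E\Big\{\frac{A-\hat\pi}{1-\hat\pi}(U-\hat\nu)\,\Big|\,X\Big\}=\pi(g+\Delta)+w(\nu_0-\hat\nu).
$$

By (3) and (4), the functions $e_0,e_1,\Delta$ are bounded, and

$$
\|e_0\|_q\lesssim d_q(f_0),\qquad\|e_1\|_q+\|\Delta\|_q\lesssim d_q(f_1)+d_q(\mu). \tag{S3}
$$

Apply Lemmas S1 and S2, conditioning on the first two folds for the second regression. This yields

$$
\|\tilde g-g\|_2\lesssim\delta_\mu\odot\rho(\delta)+\delta_\pi\odot\{d_q(f_1)+d_q(\mu)\}+W, \tag{S4}
$$

$$
\|\hat g^{\rm CO}-g\|_2\lesssim\delta_\mu\odot\rho(\delta)+\|\Pi\{w(\nu_0-\hat\nu)\}\|_2+W. \tag{S5}
$$

**Step 3: Decomposing the calibration error.** Condition on fold 1. Put $p_j=P_X(\mathcal X_j)$, and ignore strata with $p_j=0$. Let $N_j$ count the controls of fold 2 in $\mathcal X_j$. Let $\mathcal F$ record the arm and stratum of each unit in that fold. Define the linear operator

$$
Th=\sum_{j:N_j>0}D\,\mathbb I_{\mathcal X_j}\,\mathbb E\{h(X)/D(X)\mid A=0,X\in\mathcal X_j\}.
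$$

On $\mathcal X_j$, the function $|D|$ varies by a factor of at most $2$, and $1-\pi\ge\epsilon$. Hence $|Th|\le(2/\epsilon)\mathbb E(|h(X)|\mid X\in\mathcal X_j)$ there. By Jensen's inequality, $T$ has norm at most $2/\epsilon$ on each of $L^2$, $L^4$, and $L^\infty$.

Since $\mathbb E(\hat\nu\mid\mathcal F)=\hat\eta_{10}+Te_0$, we have

$$
\nu_0-\hat\nu=(I-T)e_0-Z,\qquad Z=\sum_jD\,\mathbb I_{\mathcal X_j}\{\hat t_j-\mathbb E(\hat t_j\mid\mathcal F)\}. \tag{S6}
$$

**Step 4: The random terms.** The count $N_j$ is binomial with $n'$ trials and success probability at least $\epsilon p_j$. Thus $\mathbb E\{(N_j+1)^{-1}\}\le1/(n'\epsilon p_j)$. It follows that both $\Pr(N_j=0)$ and $\mathbb E\{\mathbb I(N_j>0)/N_j\}$ are $\lesssim1/(np_j)$.

Given $\mathcal F$, the $\hat t_j$ are independent, with variances at most $4^j/N_j$ when $N_j>0$. By (S1), $\|\Pi(wD\mathbb I_{\mathcal X_j})\|_2\lesssim\xi_K2^{-j}p_j$. Therefore

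$$
\mathbb E\|\Pi(wZ)\|_2^2\lesssim\sum_j\frac{4^j}{np_j}\,\xi_K^24^{-j}p_j^2\lesssim\frac Kn. \tag{S7}
$$

The function $(I-T)D$ equals $D$ on strata with $N_j=0$ and vanishes elsewhere. Hence

$$
\mathbb E\|(I-T)D\|_2^2\le\sum_j4^{1-j}p_j\Pr(N_j=0)\lesssim1/n. \tag{S8}
$$

**Step 5: Two bounds on the remaining term.** Lemma S1, (S3), and the boundedness of $T$ give

$$
\|\Pi\{w(I-T)e_0\}\|_2\lesssim\delta_\pi\odot d_q(f_0).
$$

By (3), we also have $e_0=D+(e_1-\Delta)+(\tilde g-g)$. The same arguments therefore give

$$
\|\Pi\{w(I-T)e_0\}\|_2\lesssim\|(I-T)D\|_2+\delta_\pi\odot\{d_q(f_1)+d_q(\mu)\}+\|\tilde g-g\|_2.
$$

Use the first bound if $d_q(f_0)\le d_q(f_1)+d_q(\mu)$. Otherwise use the second, together with (S4) and (S8). In either case, (S2) gives $\|\Pi\{w(I-T)e_0\}\|_2\lesssim B(\delta)+W$.

Combining this with (S5)–(S7) proves the bound for $\hat g^{\rm CO}$. The sum of the remainders for the two learners serves as a common $W$. ∎

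### S3.3 Proof of Theorem 2

The error bounds in Section 4 are pointwise, so they hold at every law $P^F$ of Lemma S3. In Steps 1–3, we choose the amplitudes by Lemma S4 and then apply Lemma S3.

**Step 1.** Choose an arm $a$ with $\delta_a\ge\rho(\delta)/2$. Use Example 1 with $x=\rho(\delta)/2$ and $y=\delta_\mu$. Every $P^F$ lies in $\mathcal P(\widehat\Gamma,\delta)$. So does $\bar P$, at which all errors vanish. Hence

$$
\mathcal R(\hat g,\delta)\gtrsim\delta_\mu\odot\rho(\delta).
$$

**Step 2.** Use Example 2 with $x=\delta_0\wedge\delta_r\wedge\delta_\mu$ and $y=\delta_\pi$. Again all the laws lie in $\mathcal P(\widehat\Gamma,\delta)$. Hence

$$
\mathcal R(\hat g,\delta)\gtrsim\delta_\pi\odot(\delta_0\wedge\delta_r\wedge\delta_\mu).
$$

**Step 3.** Choose an arm $a$ with $\delta'_a\ge\rho(\delta')/2$. Use Example 3 with $x=\delta_0\wedge\delta_1$ and $y=\delta_\pi$. If $3\|uv\|_q>\rho(\delta')/2$, reduce $v_0$ until equality holds. Every $P^F$ then lies in $\mathcal P(\widehat\Gamma,\delta)$, and $\bar P$ lies in $\mathcal P(\widehat\Gamma,\delta')$. Since $\|uv\|_q=\|uv\|_2$,

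$$
\mathcal R(\hat g,\delta)+\mathcal R(\hat g,\delta')\gtrsim\{\delta_\pi\odot(\delta_0\wedge\delta_1)\}\wedge\rho(\delta').
$$

Now $\sigma(\delta)\le(\delta_0\wedge\delta_1)+(\delta_0\wedge\delta_r\wedge\delta_\mu)$. Adding the three bounds and using the subadditivity of $\odot$ proves (5).

**Step 4.** For (6), let $\widehat\Gamma$ be the nuisance functions of $[0,-1/4,1/4,1/4]$. Add a function $h$ with $\|h\|_\infty\le t\le1/8$ to one of $\beta,\theta_0,\theta_1$. The CNIE changes by $h/2$, $-h/4$, or $h/4$, respectively.

Perturbing $\beta$ changes only $\mu$, by at most $t$. Perturbing $\theta_a$ changes only $f_a$ and $r$, by at most $3t$. If $t\le c\{\delta_\mu+\rho(\delta)\}$, at least one of the three choices respects $\delta$. Fix that choice.

Let $h=t\sum_{j\le N}\iota_j\psi_j$, where $\iota\in\{0,1\}^N$ and the $\psi_j:\mathcal X\to[0,1]$ are disjointly supported with $\|\psi_j\|_2^2\asymp1/N$. Changing one coordinate of $\iota$ changes the sample law by Kullback–Leibler divergence at most $Cnt^2/N$. If $nt^2/N\le c$, Pinsker's inequality bounds the total variation distance by $1/2$.

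Under that condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\iota$ has worst-case expected Hamming error at least $N/4$. Estimating $\iota_j$ by the candidate closer to $\hat g$ on the support of $\psi_j$ then gives $\mathcal R(\hat g,\delta)\gtrsim t$. We apply this twice.

- Take $\psi_j=\varphi_j$, $N=J$, and $t=c[\sqrt{K/n}\wedge\{\delta_\mu+\rho(\delta)\}]$. The CNIEs lie in $\mathcal G_n$.
- Take the indicators of $N=n$ cells of equal mass, and $t=c[c_K\wedge\{\delta_\mu+\rho(\delta)\}]$. The CNIEs are within $c_K$ of a constant.

Together these prove (6). ∎

### S3.4 Proofs of Theorem 3 and the corollaries

The upper bound in Theorem 3 follows from Theorem 1. Taking the supremum of (5) over $\delta,\delta'\in\mathcal D$ gives the lower bound $\Psi(\mathcal D)$. Inequality (6) supplies the term $\tau_n$ under the stated condition.

For Corollary 1, $\rho(\delta^S)=0$ exactly when $S\in\mathcal S_{\rm RW}$. Next, $B(\delta^S)=0$ exactly when both of the following hold:

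- $\mu\in S$ or $S\in\mathcal S_{\rm RW}$;
- $S$ contains $\{\pi\}$, $\{f_0\}$, $\{f_1,r\}$, or $\{f_1,\mu\}$.

These two conditions together say that $S\in\mathcal S_{\rm CO}$. Theorem 1 now gives the robustness of both learners. If $S\notin\mathcal S_{\rm CO}$ and $S'\notin\mathcal S_{\rm RW}$, then $B(\delta^S)\wedge\rho(\delta^{S'})\ge L$. By (5), no sequence of learners is robust on both $S$ and $S'$.

For Corollary 2, take $\delta'=(0,t^2,0,t^2,0)$. Then $B(\delta)=\rho(\delta')=t^2$ and $\mathcal R(\hat g,\delta')\le C_0(\tau_n+t^4)$, so (5) gives the lower bound. The upper bound follows from $\rho(\delta)=0$. ∎

### S3.5 Proof of Theorem 4

**Step 1: Constructing the rule.** For each integer $k$, put $\mathcal D_k=\{\delta:\mathcal R(\hat g,\delta)+\tau_n\le2^k\}$. If $\mathcal D_k$ is nonempty, Theorem 3 gives $\Psi(\mathcal D_k)\lesssim2^k$. Let $i(k)\in\{\mathrm{RW},\mathrm{CO}\}$ label a learner whose bias bound attains the minimum in $\Psi(\mathcal D_k)$. Choose $i(k)$ arbitrarily if $\mathcal D_k$ is empty.

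By Theorem 1, there is a constant $C_1$ such that, for every $P\in\mathcal P(\widehat\Gamma,\delta)$,

$$
\|\hat g^{i(k)}-g\|_2\le C_12^k+W\qquad\text{for all }k\text{ with }\delta\in\mathcal D_k. \tag{S9}
$$

The variable $W$ does not depend on $k$. The intervals $I_k=[4C_12^k,8C_12^k)$ partition $(0,\infty)$. Let $\Lambda$ be the union of those with $i(k)=\mathrm{RW}$. The switching learner then equals $\hat g^{i(k)}$ whenever $\hat d\in I_k$.

**Step 2: Estimating the distance.** Put $d=\|\hat g^{\rm RW}-\hat g^{\rm CO}\|_2$. The two learners differ by at most $2$ pointwise. Conditionally on the first three folds, if $d>0$,

$$
\mathbb E(\hat d-d)^2\le\mathbb E(\hat d^2-d^2)^2/d^2\le4/n'.
$$

If $d=0$, then $\hat d=0$ almost surely. After enlarging $W$, we may therefore assume $|\hat d-d|\le W$.

**Step 3: Bounding the loss.** Fix $\delta$ with $\mathcal R(\hat g,\delta)<\infty$, and let $k_0$ be the least integer with $\delta\in\mathcal D_{k_0}$. Then (S9) holds for every $k\ge k_0$. If the rule selects $i(k_0)$, its loss is at most $C_12^{k_0}+W$. Otherwise its loss is at most $C_12^{k_0}+W+d$, and there are two cases.

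If $\hat d<4C_12^{k_0}$, then $d\le4C_12^{k_0}+W$.

If instead $\hat d\in I_k$ for some $k\ge k_0$, then $i(k)\ne i(k_0)$. Applying (S9) to both learners gives

$$
\hat d\le d+W\le2C_12^k+3W\le\hat d/2+3W.
$$

Thus $\hat d\le6W$ and $d\le7W$.

In every case the loss is at most $5C_12^{k_0}+8W$. The theorem follows because $2^{k_0}\le2\{\mathcal R(\hat g,\delta)+\tau_n\}$ and $\mathbb EW^2\lesssim\tau_n^2$. ∎

### S3.6 Proof of Theorem 5

**Step 1: The lower bound.** Let $G$ be one of the cubes, so that $P_X(G)\lesssim1/K$. For small $c$, errors bounded pointwise by $c\,\delta^K\mathbb I_G$ have $L^q$ norms at most $\delta$.

Repeat Steps 1–3 of Section S3.3 for the profiles $c\,\delta^K$ and $c\,(\delta')^K$. Use the amplitudes of the case $q=4$, but replace $\varphi=1$ by $\varphi=\mathbb I_G$. The errors then obey the required pointwise bounds, and $\|g-\bar g\|_\infty$ is unchanged by the replacement. Lemma S3 gives

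$$
\mathcal R_\infty(\hat g,\delta)+\mathcal R_\infty(\hat g,\delta')\gtrsim B(\delta^K)\wedge\rho\{(\delta')^K\},
$$

with ordinary products in $B$. Take the supremum over $\delta,\delta'\in\mathcal D$.

**Step 2: Estimation within a cube.** By the binomial Chernoff bound, for small $c_0$ every cube contains at least $\epsilon n/(2J)$ observations, except with probability at most $K/n$. Return zero on the exceptional event. Otherwise condition on the cube labels. In each cube, form $\ell=\lceil8\log n\rceil$ disjoint blocks of size $m=\lfloor\epsilon n/(2J\ell)\rfloor\asymp n/(K\log n)$.

Under the law given $X\in G$, the $L^2$ nuisance errors are at most the $L^q$ errors, which are at most $L\wedge(J/\epsilon)^{1/q}\delta\lesssim\delta^K$. The polynomials on $G$ form a sieve of fixed dimension, for which $x\odot y\lesssim xy$. For small $c_0$, this sieve satisfies Assumption 2(a) with sample size $m$ and a smaller constant in place of $\epsilon$.

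On each block, run the learner whose bias bound attains the minimum in $\Psi_\infty(\mathcal D)$. Put $t=\Psi_\infty(\mathcal D)+m^{-1/2}+c_K$. By Theorem 1 with $q=2$ and Markov's inequality, its error in $L^2\{P_X(\cdot\mid G)\}$ is at most $Ct$ with probability at least $3/4$.

Project this estimate onto the polynomials in the Lebesgue space $L^2(G)$. The function $g$ is uniformly within $c_K$ of such a polynomial, and the normalized $L^2$ and uniform norms are equivalent on polynomials of fixed degree. The projected estimate thus has uniform error at most $C't$ on $G$, with probability at least $3/4$.

**Step 3: Combining the blocks.** In each cube, take the pointwise median of the $\ell$ estimates and truncate it to $[-1,1]$. By Hoeffding's inequality, more than half of the blocks have uniform error at most $C't$, except with probability $e^{-\ell/8}\le1/n$. The median then has the same error bound.

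A union bound over the cubes shows that the uniform error is at most $C't$, except with probability $2K/n$. The error never exceeds $2$, so the risk is $\lesssim t+\sqrt{K/n}\lesssim t$. ∎
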